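\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{A Short Proof of Sparse Recovery from Three Line Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A line probe microscope measures integrals of an image along parallel lines. Kuo, Dorfi, Esposito and Wright proved that total variation minimization recovers $k$ discs of radius $r$ from three random line projections with probability at least $1-C$, provided the centers are at least $2k^2r/C$ apart. We give a short direct proof. Two projections confine every minimizer to a finite grid, and the third reads off the mass at each grid point. The proof needs no dual certificate, Gram matrix, overlap estimate or analysis of triple intersections. It gives recovery with probability one, for amplitudes of either sign and with no condition on the distances between centers.
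\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ine} probes were introduced to shorten the acquisition time of scanning probe microscopy \cite{oneil}. One sweep of such a probe records a projection of the whole sample. When the sample consists of a few copies of a known feature, a few sweeps may therefore replace a full raster scan.

Kuo, Dorfi, Esposito and Wright \cite[Lemma III.2]{kuo} made this precise for images of small, distant discs: with high probability, a convex program recovers the image from three random sweeps. Their proof has five parts. It establishes an optimality criterion by duality, bounds the probability that two projected discs overlap, constructs a dual certificate from the peaks of the projections, excludes spurious triple intersections of back projected lines, and checks that a Gram matrix is positive definite.

In this paper we work instead with the mass that a candidate solution assigns to a line. The measurements determine this mass whether or not the discs overlap. Recovery then follows from one inequality and one identity.

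Section~\ref{sec:model} sets up the model and states the result of \cite{kuo}. Section~\ref{sec:recovery} gives the proof, followed by remarks on its scope. Section~\ref{sec:summary} compares it with the earlier arguments.

\subsection{Contribution}
\begin{itemize}
\item We give a self-contained proof of the three-projection theorem. Its only probabilistic input is that a random direction is almost surely not parallel to any of finitely many given lines.
\item The proof removes the separation hypothesis and the failure probability from the statement in \cite{kuo}, and shows uniqueness among all finite signed measures on the plane.
\end{itemize}

\subsection{Related work}

\subsubsection{Total variation recovery from projections}
Before \cite{kuo}, Dossal, Duval and Poon \cite[Theorem 3.2]{ddp} proved that total variation minimization recovers point sources in a ball of $\R^d$ from sufficiently many Fourier samples on $d+1$ random radial lines. They average one-dimensional certificates of the kind constructed in \cite{cf}, which confines solutions to a finite set, and then verify injectivity on that set. Alberti et al.\ \cite{alberti} use averaged certificates for moving particles. We keep the pattern of confinement followed by injectivity, but construct no interpolating function. In view of \cite{ddp}, it is to be expected that complete noiseless projections require no separation. Our contribution is the short proof.

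\subsubsection{Determination of discrete measures by projections}
This subject goes back to R\'enyi \cite{renyi} and Heppes \cite{heppes}. The simplest related argument we know is due to Tanguy, Flamary and Delon \cite[Theorems 1 and 2]{tfd}, who show that $d+1$ random one-dimensional projections determine a finitely supported probability measure among probability measures; see also \cite{hsw}. They confine the support to an intersection of unions of hyperplanes, prove that this intersection is the true support, and then identify the weights. Their setting has neither signed measures nor a disc profile.

The idea of forming a grid from two directions and resolving it with a third is borrowed from the adaptive determination of finite sets \cite{es,gg}. Plonka and Wischerhoff \cite{pw} use it for sums of translates of a known function, together with Prony's method and division by the Fourier transform of that function. We use the same two devices. The third direction need not be chosen adaptively, and minimality of the norm takes the place of any sparsity or positivity assumption on the competing solution.

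\section{Measurement model}\label{sec:model}

\subsection{Line projection}
For $\theta\in[-\pi,\pi)$ put $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta^\perp=(\sin\theta,-\cos\theta)$. A \emph{$\theta$-line} is a line parallel to $u_\theta$, that is, a set
\[
\ell_{\theta,t}=\{w\in\R^2:\langle u_\theta^\perp,w\rangle=t\},\qquad t\in\R .
\]
The line projection of an image $Y\in L^1(\R^2)$ is the integrable function
\begin{equation}
\cL_\theta[Y](t)=\int_\R Y(su_\theta+tu_\theta^\perp)\,ds .
\end{equation}

\subsection{Images of discs}
A \emph{disc of radius $r$} is a nonzero, circularly symmetric $D\in L^1(\R^2)$ that vanishes outside $\{|w|\le r\}$. This covers both the indicator of a disc and the continuous profiles considered in \cite{kuo}. The image is $D*X_0$, where
\begin{equation}\label{eq:X0}
X_0=\sum_{j=1}^k\alpha_j\delta_{w_j}
\end{equation}
has real amplitudes $\alpha_j$ and distinct centers $w_j$. Write $\cW=\{w_1,\dots,w_k\}$.

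For a finite signed Borel measure $X$ on $\R^2$, let $|X|$ be its variation measure and $\|X\|=|X|(\R^2)$. The reconstruction program, posed over all such measures, is
\begin{equation}\label{eq:tv}
\begin{aligned}
&\min_X\ \|X\|\\
&\ \text{s.t.}\ \ \cL_{\theta_i}[D*X]=\cL_{\theta_i}[D*X_0],\quad i=1,2,3 .
\end{aligned}
\end{equation}
The constraints are equalities almost everywhere. Imposing them pointwise could only remove competitors to $X_0$.

The result of \cite[Lemma III.2]{kuo} is the following. If $k\ge2$, the centers are pairwise at least $2k^2r/C$ apart, and the three angles are independent and uniform, then $X_0$ is the unique solution of \eqref{eq:tv} with probability at least $1-C$.

\section{Recovery from three line projections}\label{sec:recovery}

Besides Fubini's theorem we use two textbook facts: a finite signed measure whose Fourier transform vanishes is zero, and the zeros of a nonzero entire function are isolated. We write $\widehat Z(\xi)=\int e^{-\mathrm i\langle\xi,w\rangle}Z(dw)$, and similarly for functions.

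\subsection{Exact reconstruction}

We first show that a projection determines the mass of every line in its direction.

\begin{proposition}\label{prop:mass}\emph{[Masses of lines]}
Let $D$ be a disc and $Z$ a finite signed measure on $\R^2$. If $\cL_\theta[D*Z]=0$, then $Z(\ell)=0$ for every $\theta$-line $\ell$.
\end{proposition}

\begin{proof}
Put $v=u_\theta^\perp$. By Fubini's theorem, for all $s\in\R$,
\[
0=\int_\R e^{-\mathrm ist}\,\cL_\theta[D*Z](t)\,dt=\widehat D(sv)\,\widehat Z(sv).
\]
The function $s\mapsto\widehat D(sv)$ is entire because $D$ has compact support, and it is not identically zero because $\widehat D$ is radial and nonzero. So $\widehat Z(sv)=0$ off a discrete set, and by continuity for all $s$. But $s\mapsto\widehat Z(sv)$ is the Fourier transform of the measure $B\mapsto Z(\{w:\langle v,w\rangle\in B\})$ on $\R$. This measure is therefore zero. Take $B=\{t\}$.
\end{proof}

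The next statement contains \cite[Lemma III.2]{kuo} for every value of $C$.

\begin{theorem}\label{thm:main}\emph{[Three projections suffice]}
Let $D$ be a disc and let $X_0$ be as in \eqref{eq:X0}. If $\theta_1,\theta_2,\theta_3$ are independent and uniform on $[-\pi,\pi)$, then with probability one $X_0$ is the unique solution of \eqref{eq:tv}.
\end{theorem}

\begin{proof}
Say that $\theta$ \emph{resolves} a set if no $\theta$-line contains two of its points. A finite set is resolved by all but finitely many angles. For $i=1,2$ let $S_i$ be the union of the $\theta_i$-lines through the points of $\cW$, and let $G=S_1\cap S_2\supseteq\cW$. Almost surely $\theta_1$ and $\theta_2$ resolve $\cW$ and give nonparallel lines. The grid $G$ is then finite and does not depend on $\theta_3$, so almost surely $\theta_3$ resolves $G$. Fix such angles.

Let $X$ be feasible with $\|X\|\le\|X_0\|$. We must show that $Z=X-X_0$ is zero. By Proposition~\ref{prop:mass}, $X$ and $X_0$ give the same mass to every line in each of the three directions. For $i=1,2$, the set $S_i$ thus consists of $k$ disjoint lines whose $X$-masses are $\alpha_1,\dots,\alpha_k$, and so
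\begin{equation}\label{eq:confine}
|X|(S_i)\ \ge\ \sum_{j}|\alpha_j|\ =\ \|X_0\|\ \ge\ \|X\| .
\end{equation}
Hence $|X|$ vanishes outside $S_1$ and outside $S_2$, and $Z$ is concentrated on $G$. For $w\in G$, the $\theta_3$-line $\ell$ through $w$ contains no other point of $G$, so
\begin{equation}\label{eq:read}
Z(\{w\})=Z(\ell)=0 .
\end{equation}
Therefore $Z=0$.
\end{proof}

Figure~\ref{fig:grid} shows the argument for three discs.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.15]
\foreach \x in {0,1.5,3} \draw (\x,-0.4)--(\x,2.4);
\foreach \y in {0,1,2} \draw (-1.2,\y)--(4.2,\y);
\foreach \q in {0,0.5,1,1.5,2,2.5,3,3.5,4}
  \draw[dashed,blue] ({\q+0.2},-0.4)--({\q-1.2},2.4);
\foreach \x in {0,1.5,3} \foreach \y in {0,1,2}
  \draw[fill=white] (\x,\y) circle (2.2pt);
\fill (0,1) circle (2.4pt);
\fill (1.5,2) circle (2.4pt);
\fill (3,0) circle (2.4pt);
\node[right] at (4.2,2) {$S_1$};
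\node[above] at (3,2.4) {$S_2$};
\end{tikzpicture}
\caption{The solid lines through the centers (black) meet in the grid $G$ (black and white), which carries every minimizer. Each dashed line in the third direction meets one grid point and so measures its mass.}
\label{fig:grid}
\end{figure}

\subsection{Scope of the argument}

The following remarks are not needed for the theorem.

\begin{remark}[Positive amplitudes]
If all $\alpha_j>0$, then $|X|(S_i)\ge X(S_i)=X_0(S_i)=\|X_0\|$ whether or not $\theta_i$ resolves $\cW$. Any two fixed nonparallel directions and one random direction then suffice.
\end{remark}

\begin{remark}[Point spread function]
Suppose each projection is convolved with a known $\psi\in L^1(\R)$ whose Fourier transform is nonzero on a dense set, for example a Gaussian or a nonzero function of compact support. The identity in the proof of Proposition~\ref{prop:mass} gains a factor $\widehat\psi(s)$. Then $\widehat Z(sv)$ still vanishes for a dense set of $s$, and the theorem holds unchanged.
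\end{remark}

\begin{remark}[Infinitely many discs]
A countable set is resolved by all but countably many angles. The same proof therefore applies to countably many centers with $\sum_j|\alpha_j|<\infty$. This includes cases where positive and negative atoms accumulate at a common point. There no continuous function interpolates the signs, so no continuous dual certificate exists.
\end{remark}

\begin{remark}[Two projections fail]
The classical switching example shows that the number three is optimal. Let $0<\varepsilon\le\min(\alpha_1,\alpha_2)$, and take two nonparallel directions that resolve $\{w_1,w_2\}$. Form the parallelogram with sides in these directions and opposite vertices $w_1,w_2$, and call its other vertices $a,b$. The measure
\[
X_0+\varepsilon(\delta_a+\delta_b-\delta_{w_1}-\delta_{w_2})
\]
differs from $X_0$, produces the same two projections, and has norm at most $\|X_0\|$.
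\end{remark}

\section{Summary \& Discussion}\label{sec:summary}

The five parts of the proof in \cite{kuo} are replaced as follows. Proposition~\ref{prop:mass} takes the place of the overlap estimate, and the separation hypothesis disappears with it. Inequality \eqref{eq:confine} replaces both the duality criterion and the construction of a certificate, which are also the basis of \cite{ddp,alberti}. Identity \eqref{eq:read} replaces both the exclusion of triple intersections and the Gram matrix.

The last simplification is a saving even for positive point masses, the setting of \cite{tfd}. We never show as a separate step that a minimizer is supported on $\cW$, because \eqref{eq:read} treats true and spurious grid points alike and finds locations and amplitudes together.

Like the statement in \cite{kuo}, Theorem~\ref{thm:main} concerns continuous, noiseless projections. Our proof uses each projection in full and divides by $\widehat D$, so it gives no bound on the number of samples or on the effect of noise. For those questions, separation and dual certificates remain the appropriate tools \cite{cf,ddp}.

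\end{document}
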